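# Relabeling the Minority Class in Polynomial Time for Any Sub-Gaussian Majority Class

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When one of two classes is rare, logistic regression retains little more than the mean of that class. Relabeling addresses this by dividing the minority class into $K$ latent pseudo-classes, at the price of a nonconvex search with few observations to guide it. We show that the search can be completed in time polynomial in the dimension $p$, from $O(p)$ minority observations and polynomially many majority observations. The majority distribution is unknown and need only be sub-Gaussian. We assume that the multinomial logistic model is correct. We treat $K$, a bound on the slopes and the target accuracy as constants, on which the large polynomial exponents depend. The proof rests on a dimension-free central limit theorem for projections in sub-Gaussian directions. Under additional separation and bounded density conditions, we also identify the number of pseudo-classes and estimate their coefficients at the optimal rate. Finally, we give examples in which undersampling the majority class is harmless to exhaustive search but defeats statistical query algorithms and low-degree statistics.

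## 1. Introduction

In a highly imbalanced classification problem, such as fraud detection or default prediction, one class supplies a very large sample and the other a small one. Owen (2007) proved that, as the majority sample grows, the slope of a logistic regression comes to depend on the minority sample only through its mean. Glasserman and Li (2021) extended this to other linear classifiers. Distinct types of fraud or default are then averaged together.

Li, Adams, and Bellotti (2022) proposed to relabel the minority observations into $K$ pseudo-classes and fit a multinomial logistic regression. They identified two difficulties, finding the labels and choosing $K$, which they approached with an expectation–maximization (EM) algorithm and cross-validation. Their algorithm is monotone, but it has no guarantee of finding the pseudo-classes. Exhaustive search has such a guarantee but takes exponential time. We ask whether an efficient procedure can succeed with as few minority observations as exhaustive search, when nothing is known about the majority class except a tail bound.

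Write $n$ and $N$ for the minority and majority sample sizes. Suppose that the model holds with a fixed number of pseudo-classes and bounded slopes, and that the majority distribution is sub-Gaussian. We prove three results.

1. Any fixed predictive accuracy is attainable in polynomial time, with $n=O(p)$ and $N$ polynomial in $p$ (Theorem 3). The pseudo-classes may overlap, and the covariates may be discrete, clustered or dependent.
2. Suppose also that the slopes are separated, the weights are bounded below, and the low-dimensional majority marginals have bounded densities. Then, with $n$ further majority observations, the number of pseudo-classes can be identified and the coefficients estimated at the optimal rate $\sqrt{p/n}$ (Theorem 4).
3. For statistical query algorithms and low-degree statistics, the majority sample must be large. No fixed power of $p$ suffices for all $K$ and all slope bounds, although exhaustive search needs only $N=O(p)$ (Theorem 5).

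The earlier guarantees known to us need more structure or more minority data. For a normal majority class the problem is a Gaussian location mixture, and spectral methods apply (Vempala and Wang 2004; Doss et al. 2023). Score function methods need a known smooth density (Janzamin, Sedghi, and Anandkumar 2014). The algorithms of Diakonikolas, Kane, and Ma (2026) for multi-index classifiers assume log-concavity. Sum-of-squares clustering allows general sub-Gaussian components but requires well separated means (Hopkins and Li 2018; Kothari, Steinhardt, and Steurer 2018; Diakonikolas et al. 2025). Sood and Shah (2026) treat two exponential family components whose label sequence lies in a known small class. Polynomial regression (Kalai et al. 2008) needs only a tail bound, but it returns no pseudo-classes, and its guarantee requires $n$ to be a high power of $p$.

Section 2 describes the model and the tools we import. Section 3 states the limit theorem behind the method. Section 4 gives the relabeling algorithm, and Section 5 treats undersampling. Section 6 discusses limitations. Proofs are in Appendix A.

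## 2. Background

Let $x_{01},\dots,x_{0N}\sim F$ and $x_{11},\dots,x_{1n}\sim G$ be independent observations in $\mathbb R^p$, $p\ge2$. We assume that

$$
r(x):=\frac{dG}{dF}(x)=\sum_{k=1}^K w_k e^{\beta_k^Tx},\qquad w_k\ge0,\quad \|\beta_k\|\le B. \tag{1}
$$

This is multinomial logistic regression with the majority as base class and the $K$ minority labels hidden. The class proportions only shift the intercepts $\log w_k$ by a common constant.

We measure error by $\|\hat r-r\|_2$, the norm in $L^2(F)$. It bounds the loss of the score $\hat r$ against the Bayes score, both in area under the ROC curve and in balanced error at threshold one.

Owen (2007) assumed that $F$ has exponential moments of every order. We use a stronger condition that is uniform in the dimension.

**Definition 1.** A random vector $X$, or its distribution, is *sub-Gaussian* if $E\cosh(u^TX)\le e^{\|u\|^2/2}$ for all $u$.

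Other sub-Gaussian constants are absorbed into $B$ by rescaling. The definition implies $E(u^TX)^2\le\|u\|^2$ and $Ee^{|u^TX|}\le2e^{\|u\|^2/2}$. Jensen's inequality then gives $w_k\le e^B$ in (1).

For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms, and $\langle A,A'\rangle=\operatorname{tr}A^TA'$. Our algorithm uses a standard relaxation of probability distributions (Barak and Steurer 2014).

**Definition 2.** A *pseudo-expectation* of degree $4\ell$ on the unit ball is a linear functional $\tilde E$ on polynomials in $v$ of degree at most $4\ell$ such that

$$
\tilde E1=1,\qquad \tilde Ef^2\ge0,\qquad \tilde E[(1-\|v\|^2)f^2]\ge0
$$

whenever the degrees permit. It is *on the sphere* if also $\tilde E[(1-\|v\|^2)f]=0$ whenever the degree permits.

Pseudo-expectations satisfy the Cauchy–Schwarz inequality. Their variances and cumulants are defined by the usual formulas in terms of moments. For fixed $\ell$, they form a convex set with a semidefinite description of polynomial size. We need the following known result.

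**Theorem 1** (Diakonikolas et al. 2025). *There is an absolute constant $C$ such that, for every centered sub-Gaussian $X$ and every integer $\ell\ge1$, the polynomial $(C\ell)^\ell\|v\|^{2\ell}-E(v^TX)^{2\ell}$ is a sum of squares.*

## 3. Projections in Sub-Gaussian Directions

Sudakov (1978) and Diaconis and Freedman (1984) showed that a diffuse random vector $v$ of nearly constant length has nearly normal projections $v^Tx$ for most $x$. There, "most" refers to the normal or spherical distribution. We need the same conclusion when $v$ describes uncertainty about the slopes and $x$ is a majority observation.

The classical hypotheses do not give this. If $v$ is a random signed coordinate vector and $x$ has entries $\pm1$, then $v^Tx=\pm1$. It suffices, however, that all bounded quadratic forms in $v$ be nearly constant. Let $\kappa_q(y_1,\dots,y_q)$ be the joint cumulant of $v^Ty_1,\dots,v^Ty_q$ under $\tilde E$.

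**Theorem 2.** *Let $\ell\ge4$ be a power of two and let $\varepsilon>0$. There is $\zeta>0$, depending only on $\ell$ and $\varepsilon$, with the following property. Let $\tilde E$ be a pseudo-expectation of degree $4\ell$ on the unit ball of any dimension. Suppose that*

$$
\tilde Ev=0,\qquad \tilde Evv^T\preceq\zeta I,\qquad \widetilde{\operatorname{Var}}(v^TWv)\le\zeta^2 \tag{2}
$$

*for all symmetric $W$ with $\|W\|\le1$. Then every sub-Gaussian $X$ satisfies*

$$
E|\kappa_q(X,\dots,X)|\le\varepsilon,\qquad 3\le q\le\ell .
$$

The theorem applies in particular to ordinary random vectors $v$. The main step of the proof shows that the gradient of a higher cumulant at $X$ can nearly be computed from a very noisy copy of $X$. Such a copy carries little information, so no vector computed from it can be well aligned with a sub-Gaussian $X$. This step is an analogue of the subsampling argument of Katz and Trevisan (2000) for locally decodable codes.

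## 4. Relabeling the Minority Class

### 4.1. Description of the Relaxation

We search for models that reproduce the minority second moment matrix. Many different models may do so. Theorem 2 implies that a distribution over them is either concentrated near one model or gives appreciable variance to some bounded quadratic form in the slopes. The algorithm constructs such forms and guesses in which direction the truth lies. Only $O(\log p)$ correct guesses are needed.

Let $\eta\in(0,1)$ be a small constant. Let $e_D$ be the Taylor polynomial of the exponential, of even degree $D\ge4$ with $2^{-D}\le\eta$. Let $\ell\ge D+2$ be a power of two, and put $R=B\sqrt K$.

Encode slopes by a unit vector $\omega\in\mathbb R^{Kp+1}$. The slope $b_k=b_k(\omega)$ is $R$ times the $k$th block of $p$ coordinates, and the last coordinate is slack. Set

$$
Z(\omega)=\tfrac12\begin{pmatrix}1\\ \omega\end{pmatrix}\begin{pmatrix}1\\ \omega\end{pmatrix}^T .
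$$

A *state* is a positive semidefinite matrix $\rho$ of the same size with trace one. Let $\mu$ be twice its first column with the first entry deleted, so that $\|\mu\|\le1$. The state proposes the slopes $m_k=b_k(\mu)$.

Reserve part of each sample for validation. From the rest, compute the minority average $\hat M$ of $xx^T$, and write $\hat E_F$ for the majority average. For trial weights $\hat w\in[0,e^B]^K$, define

$$
\begin{aligned}
\Delta(\omega)&=\hat E_F\Big[\sum_k\hat w_ke_D(b_k^TX)XX^T\Big]-\hat M,\\
\Lambda(\omega)&=\sum_k\hat w_k\hat E_F\{(b_k-m_k)^TX\}^2 .
\end{aligned}
$$

Thus $\Delta$ is the moment discrepancy and $\Lambda$ is a squared distance from the current proposal. For a pseudo-expectation in $\omega$ of degree $4\ell$ on the sphere, let

$$
V(\tilde E)=\|\tilde E\Delta\|+\sum_k\|\tilde E[\Delta b_k]\|+\sum_k|\tilde E[b_k^T\Delta b_k]| .
$$

Let $\Gamma$ range over the covariances of centered normal symmetric matrices $W$ with $EW^2\preceq I$. With the constants $C_0$ and $\zeta$ of Lemma 3, define

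$$
\Phi(\Gamma,\tilde E)=C_0\Big\{\zeta^{-2}\,\tilde E\,E_\Gamma\langle W,Z-\rho\rangle^2+\eta^{-1/2}V(\tilde E)\Big\}-\tilde E\Lambda .
$$

This function is affine in $\Gamma$ and convex in $\tilde E$.

### 4.2. Search Algorithm

Put $a=\zeta\eta^{1/4}$, $h=a^2/80$ and $T=\lceil h^{-2}\log(Kp+2)\rceil+1$. For each $\hat w\in[0,e^B]^K$ whose entries are multiples of $\eta$, make $5\cdot10^T$ independent runs. A run starts from the matrix $H=0$ and repeats the following steps $T$ times.

- **Record.** Set $\rho=e^H/\operatorname{tr}e^H$, and add $\sum_k\hat w_ke^{m_k^Tx}$ to a list of candidates.
- **Optimize.** Find $\Gamma$ maximizing $\min_{\tilde E}\Phi(\Gamma,\tilde E)$ to within $C_0\sqrt\eta$.
- **Guess.** Draw $W$ with covariance $\Gamma$. Obtain $U$ from $aW/20$ by clipping its eigenvalues to $[-1,1]$, and replace $H$ by $H+hU$.

Give each candidate $f$ a validation score, equal to the majority average of $\bar f^2$ minus twice the minority average of $\bar f$. Here $\bar f$ is $f$ truncated at a large constant. Return the candidate $\hat r=\sum_k\hat w_ke^{\hat\beta_k^Tx}$ with the lowest score, and give $x_{1i}$ the label $\arg\max_k\hat w_ke^{\hat\beta_k^Tx_{1i}}$.

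The update of $H$ is the matrix multiplicative weights rule (Arora and Kale 2007). Clipping a random matrix follows Naor, Regev, and Vidick (2014). Running times count real arithmetic operations.

**Theorem 3.** *Fix $K$, $B$ and $\varepsilon>0$. There are a choice of tuning constants and a number $C=C(K,B,\varepsilon)$ for which the following holds. Let $F$ be any sub-Gaussian distribution and let $G$ satisfy (1). If $n\ge Cp$ and $N\ge p^C$, the algorithm runs in time $p^C$, ignoring surplus observations, and*

$$
\Pr(\|\hat r-r\|_2\le\varepsilon)\ge0.9 .
$$

The order of $n$ is optimal for small $\varepsilon$, since normal $F$ with $K=1$ gives the problem of estimating a $p$-dimensional mean. Before validation, the minority class enters only through $\hat M$. The majority sample supplies all the higher moments.

### 4.3. Identification of the Pseudo-Classes

Accurate prediction does not require the coefficients to be identifiable. When they are, the fit can be refined without further search.

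**Theorem 4.** *Fix $K,B,L$ and $\gamma>0$. Let $F$ be sub-Gaussian, and suppose that its projections onto subspaces of dimension at most $2K$ have densities bounded by $L$. Let (1) hold with an unknown number $K_0\le K$ of terms, where $w_k\ge\gamma$ and $\|\beta_k-\beta_l\|\ge\gamma$ for $k\ne l$. Write $\theta^*=(\log w_k,\beta_k)_{k\le K_0}$.*

*There is $C=C(K,B,L,\gamma)$ such that, if $n\ge Cp$ and $N\ge n+p^C$, an algorithm running in time $p^C+Cnp$ has the following guarantee. With probability at least $0.8$ it returns $K_0$ and an estimate satisfying*

$$
\|\hat\theta-\theta^*\|\le C\sqrt{p/n}
$$

*up to a permutation of the labels.*

The same normal example shows that this rate is optimal. Here the exponent of the running time does not depend on the accuracy attained.

## 5. The Cost of Undersampling

Discarding majority observations is known to cost little in several statistical settings (Wang 2020; Chatterji, Haque, and Hashimoto 2022). The same is true here if computation is unlimited. Validating a net of $e^{O(p)}$ parameter values gives any fixed accuracy with $n=N=O(p)$, by (A6) below.

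To study efficient methods, we use two standard restricted models of computation. A *statistical query algorithm* with tolerance $\tau$ sees the classes only through adaptively chosen expectations of $[-1,1]$-valued functions, each reported with an arbitrary error of at most $\tau$. This represents samples of size about $\tau^{-2}$. A statistic has *degree* at most $t$ if it is a sum of square-integrable terms, each involving at most $t$ observations.

**Theorem 5.** *For every integer $m\ge1$ there are $K,B,L,\gamma$ such that the following holds for all large $p$. There is a random pair $(F,G)$, always satisfying the assumptions of Theorem 4, whose Bayes balanced error is at most $0.01$, and for which:*

*(a) Every statistical query algorithm making at most $e^{\sqrt p}$ queries of tolerance $p^{-m}$ can be given valid answers so that, with probability at least $1-e^{-\sqrt p}$, its classifier has balanced error at least $1/2-p^{-m}$.*

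*(b) If $n,N\le p^m$, every statistic $S$ of degree at most $\sqrt p$ satisfies*

$$
|E_1S-E_0S|\le p^{-m}\operatorname{sd}_0(S).
$$

*Here $E_1$ refers to the random pair, and $E_0$ to two classes with the same fixed normal distribution.*

On these examples, Theorem 3 attains balanced error $0.02$ with $O(p)$ minority observations and a sufficiently large polynomial majority sample. The lower bound uses the hidden subspace method of Diakonikolas, Kane, and Stewart (2017); see also Brennan et al. (2021). The additional step is to match the moments of both classes while keeping model (1) exact. Daniely, Linial, and Shalev-Shwartz (2013) showed in another setting that extra data can save computation.

## 6. Discussion

For a correctly specified model with boundedly many pseudo-classes and bounded slopes, a sub-Gaussian tail bound is enough for efficient relabeling at the optimal order of minority sample size. The large majority sample, which causes the collapse described by Owen, also makes this possible.

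The exponents are very large, so our algorithm is not a practical replacement for EM, and we have not proved that EM itself succeeds. Theorem 5 concerns two restricted classes of methods and is not a lower bound for all polynomial-time algorithms. It remains open how small the exponents can be, and whether Theorem 3 survives heavier tails or substantial misspecification.

## Appendix A. Proofs

### A.1. Projections

In this subsection $C$ depends only on $\ell$. Multiplying $X$ by an independent random sign does not change $|\kappa_q(X,\dots,X)|$. We may therefore assume that $Ee^{u^TX}\le e^{\|u\|^2/2}$.

Write $I(X;Y)$ for mutual information. If $Y=f(X)+g$ with $g$ independent and standard normal, then $I(X;Y)\le E\|f(X)\|^2/2$. The first lemma is an information bound of the kind used by Russo and Zou (2016).

**Lemma 1.** *If $Q$ is a function of $Y$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le t$, then $E\,X^TQX\le2t+4I(X;Y)$.*

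*Proof.* For fixed $Q$ and an independent standard normal $g$,

$$
Ee^{X^TQX/4}=Ee^{g^TQ^{1/2}X/\sqrt2}\le Ee^{g^TQg/4}=\det(I-Q/2)^{-1/2}\le e^{t/2}.
$$

Apply the Donsker–Varadhan inequality to the joint law of $(X,Y)$ and the product of its marginals. ∎

Fix $3\le q\le\ell$. Write $\kappa=\kappa_q$, $\Sigma=\tilde Evv^T$ and $\nu(y)=\{\tilde E(v^Ty)^{2\ell}\}^{1/(2\ell)}$.

**Lemma 2.** *Under (2), the following bounds hold.*

*(a) $|\kappa(y_1,\dots,y_q)|\le C\prod_i\nu(y_i)$.*

*(b) $|\kappa(z,y_2,\dots,y_q)|\le C\|\Sigma^{1/2}z\|\prod_i\nu(y_i)$.*

*(c) $\|\kappa(\cdot,\cdot,y_3,\dots,y_q)\|_1\le C\zeta\prod_i\nu(y_i)$.*

*(d) If $Y$ is sub-Gaussian, $\Pi$ is a fixed orthogonal projection and $t=\operatorname{tr}\Pi\Sigma$, then $E\nu(\Pi Y)^{2\ell}\le C\min\{t,\ t^\ell+\zeta\}$.*

*Proof.* Put $\xi_S=\prod_{i\in S}v^Ty_i$. Pad a product of at most $2\ell$ linear forms with ones and apply Cauchy–Schwarz repeatedly. This bounds its pseudo-expectation in absolute value by the product of the corresponding values of $\nu$. The cumulant is the sum over set partitions

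$$
\kappa(y_1,\dots,y_q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\tilde E\xi_S ,
$$

which proves (a). Applying Cauchy–Schwarz in the block containing $z$ proves (b).

For (c), the partitions that join the two free arguments sum to the joint cumulant of $vv^T,v^Ty_3,\dots,v^Ty_q$. Since $q\ge3$, this is unchanged when $vv^T$ is replaced by $vv^T-\Sigma$. By (2) and Cauchy–Schwarz, its inner product with any symmetric $W$ of norm at most one is at most $C\zeta\prod_i\nu(y_i)$. Each remaining partition contributes a multiple of a rank-one matrix $\tilde E[v\xi_S]\tilde E[v\xi_{S'}]^T$. These also obey the required bound, because $\|\tilde E[v\xi_S]\|\le\sqrt\zeta\prod_{i\in S}\nu(y_i)$.

For (d), let $s=\|\Pi v\|^2$. Theorem 1, applied after symmetrizing $Y$, bounds the left side by $C\tilde Es^\ell$. The ball constraint gives $\tilde Es^j\le\tilde Es=t\le1$ for $1\le j\le2\ell$. Also,

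$$
\tilde Es^\ell-t^\ell=\sum_{j=0}^{\ell-1}t^{\ell-1-j}\tilde E[(s-t)s^j]\le\ell\zeta .\qquad∎
$$

**Proof of Theorem 2.** We use large integers $J$ and $L$, a large number $\sigma$, and small numbers $\tau,\delta\in(0,1)$. They are chosen at the end, with $\zeta\le\min(J^{-\ell},\delta)$. Expectations of products of $\nu$'s are bounded throughout by Hölder's inequality and Lemma 2(d).

Choose coordinates in which $\Sigma$ is diagonal with decreasing entries $\lambda_j$. Since $\operatorname{tr}\Sigma\le1$,

$$
\lambda_j\le\min(1/j,\zeta). \tag{A1}
$$

Divide the indices into consecutive groups, closing a group as soon as its eigenvalues sum to at least $1/J$. There are at most $J+1$ groups, each with sum at most $2/J$. Every group $(m,m']$ other than the first has $m\ge1/(J\zeta)$.

For a given group, let $\Pi_a,\Pi_b,\Pi_c$ project onto the indices in $[1,m]$, $(m,\min(m',Lm)]$ and $(Lm,m']$, respectively. Let $a,b,c$ be the corresponding projections of $X$. Then $\kappa(X,\dots,X)$ is the sum over groups of

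$$
\kappa(a+b+c,\dots,a+b+c)-\kappa(a,\dots,a).
$$

Expand by multilinearity and symmetry. The terms are of three types.

*Type I: at least three arguments are $b$ or $c$.* By Lemma 2(a) and (d), each term has expected absolute value at most $CJ^{-3/2}$. The total over all groups is at most $CJ^{-1/2}$. The first group has $a=0$ and contributes only such terms, so below we have $m\ge1/(J\zeta)$.

*Type II: the remaining terms that contain $c$.* These have the form $\kappa(c,z,a,\dots,a)$ with $z\in\{a,b,c\}$. Replace the last $q-2$ arguments by $Y=a+\tau\Pi_ag$, where $g$ is independent and standard normal. The expected absolute change is at most $C\tau$, and $I(X;Y)\le m/(2\tau^2)$.

The matrix $A=\Pi_c\kappa(\cdot,\cdot,Y,\dots,Y)$ is a function of $Y$, and $E\|A\|_1\le C\zeta$. Let $\Pi$ project onto its leading $m$ left singular vectors, omitting any with singular value zero. The modified term equals

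$$
\kappa(\Pi X,z,Y,\dots,Y)+X^T(I-\Pi)A\Pi_zX .
$$

Lemma 1 gives $E\|\Pi X\|^2\le4m/\tau^2$. The range of $\Pi$ involves only indices above $Lm$. By (A1) and Lemma 2(b), the first summand therefore has expected absolute value at most $C/(\tau\sqrt L)$.

The matrix in the second summand has trace norm at most $\|A\|_1$ and operator norm at most $\|A\|_1/m$. Taking the absolute value of its symmetric part bounds that summand by $\|A\|_1X^TQX/m$, where $Q$ is a function of $Y$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le m$. By Lemma 1 and Cauchy–Schwarz, the expected square root of this bound is at most $C\sqrt\zeta/\tau$.

*Type III: all other terms.* These have the form $\kappa(b,z_2,\dots,z_q)$ with $z_i\in\{a,b\}$. Let $\Pi'$ and $\Pi''$ project onto the indices in $[1,\delta m]$ and $(\delta m,Lm]$. With independent standard normal vectors $g_i$, put

$$
z_i'=z_i+\tau\Pi'g_i,\qquad z_i''=z_i'+\sigma\Pi''g_i,
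$$

$$
u'=\Pi_b\kappa(\cdot,z_2',\dots,z_q'),\qquad u''=\Pi_b\kappa(\cdot,z_2'',\dots,z_q'').
$$

The expected absolute difference between the term and $b^Tu'$ is at most $C\tau$. Lemma 2(b) gives $E\|u'\|^2\le C/m$. We claim that

$$
E\|u''-u'\|^2\le C\sigma^{2q}(\zeta/\delta)^{1/\ell}/m . \tag{A2}
$$

To prove this, fix $y_3,\dots,y_q$, and put $A=\Pi_b\kappa(\cdot,\cdot,y_3,\dots,y_q)\Pi''$ and $\nu_*=\prod_i\nu(y_i)$. Let $\Pi$ project onto the leading $\lfloor\zeta m\rfloor$ right singular vectors of $A$, again omitting those with singular value zero. By (A1), $\operatorname{tr}\Pi\Sigma\le\zeta/\delta$. Lemma 2(b), (c) and (d) give

$$
\begin{aligned}
\|A\Pi\|_{\rm HS}^2&=E_g\|A\Pi g\|^2\le C\nu_*^2(\zeta/\delta)^{1/\ell}/m,\\
\|A(I-\Pi)\|_{\rm HS}^2&\le\|A\|_1^2/(\zeta m)\le C\nu_*^2\zeta/m .
\end{aligned}
$$

Now change $z_i'$ to $z_i''$ one argument at a time. Each change is $\sigma Ag_i$ for a matrix $A$ of this form that is independent of $g_i$, with $E\nu_*^2\le C\sigma^{2(q-2)}$. This proves (A2).

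The vector $u''$ is a function of $Y=(z_2'',\dots,z_q'')$, and

$$
I(X;Y)\le qm(\delta/\tau^2+L/\sigma^2).
$$

Let $Q$ project onto the span of $u''$. Then $Qb=QX$, so

$$
|b^Tu'|\le\|QX\|\,\|u'\|+\|b\|\,\|u'-u''\| .
$$

Using Lemma 1, (A2), $E\|b\|^2\le Lm$ and $1/m\le J\zeta$, we obtain

$$
E|b^Tu'|\le C(J\zeta+\delta/\tau^2+L/\sigma^2)^{1/2}+C\sqrt L\,\sigma^q(\zeta/\delta)^{1/(2\ell)} .
$$

*Conclusion.* The square root is subadditive and concave, so the three bounds yield

$$
E|\kappa(X,\dots,X)|^{1/2}\le CJ^{-1/4}+CJ\Big(\tau+\frac1{\tau\sqrt L}+\frac{\sqrt\delta}{\tau}+\frac{\sqrt L}{\sigma}\Big)^{1/2}+o(1).
$$

The last term tends to zero with $\zeta$ when the other parameters are fixed, uniformly in the dimension, $\tilde E$ and $X$. Choosing $J,\tau,L,\delta,\sigma,\zeta$ in this order makes the right side arbitrarily small. Finally, $E\kappa^2\le C$ by Lemma 2, and $E|\kappa|\le(E|\kappa|^{1/2})^{2/3}(E\kappa^2)^{1/3}$. ∎

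### A.2. The Search Algorithm

Here $c,C,C_0,C_1$ are positive constants depending only on $K$ and $B$. All pseudo-moments of $\omega$ lie in $[-1,1]$, and $V$ and $\Lambda$ involve polynomially many majority moments, of order at most $D+2$. By Chebyshev's inequality, a polynomial majority sample ensures the following with probability $0.99$: replacing $\hat E_F$ by $E_F$ changes $V(\tilde E)$ and $\tilde E\Lambda$ by at most $\eta$, simultaneously for all $\hat w,\rho,\tilde E$. We work on this event.

**Lemma 3.** *There are $C_0=C_0(K,B)$ and $\zeta=\zeta(K,B,\eta,D,\ell)\in(0,1)$ such that, for all $\hat w,\rho,\tilde E$,*

$$
\tilde E\Lambda\le C_0\Big\{\sqrt\eta+\eta^{-1/2}V(\tilde E)+\zeta^{-2}\max_{W=W^T,\ \|W\|\le1}\tilde E\langle W,Z-\rho\rangle^2\Big\}.
$$

*Proof.* We may use the population versions of $V$ and $\Lambda$. Since $\tilde E\Lambda\le C$, we may also assume that the maximum is at most $\zeta^2$.

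Take $W$ with a unit vector $u$ in its two off-diagonal blocks and zeros elsewhere. This gives $\tilde E\{u^T(\omega-\mu)\}^2\le\zeta^2$. Hence $\|\tilde E\omega-\mu\|\le\zeta$, and the covariance of $\omega$ is at most $\zeta^2I$. Taking $W$ in the lower diagonal block gives $\widetilde{\operatorname{Var}}(\omega^TW\omega)\le4\zeta^2$. It follows that $v=(\omega-\tilde E\omega)/2$ satisfies (2). It satisfies the ball constraint by the parallelogram identity.

Put $\bar b_k=\tilde Eb_k$, $v_k=b_k-\bar b_k$ and $s_{kl}(x)=\tilde E[(v_k^Tx)(v_l^Tx)]$. Consider

$$
J_l=\tilde E[v_l^T\Delta v_l]-\langle\tilde Ev_lv_l^T,\tilde E\Delta\rangle .
$$

Expanding $v_l=b_l-\bar b_l$ shows that $|J_l|\le CV(\tilde E)$. On the other hand, $\hat M$ cancels from $J_l$, leaving

$$
J_l=\sum_k\hat w_kE_F\,\widetilde{\operatorname{Cov}}\big\{e_D(\bar b_k^TX+v_k^TX),\ (v_l^TX)^2\big\}. \tag{A3}
$$

Express the pseudo-moments in (A3) through cumulants. By polarization, each mixed cumulant of order $q\ge3$ is a fixed linear combination of values $\kappa_q(Y,\dots,Y)$, where $Y=(t_1X,\dots,t_KX,0)$ and $\|t\|\le1$. Each such $Y$ is sub-Gaussian. By Theorem 2, these cumulants tend uniformly to zero in $L^1(F)$ as $\zeta\to0$.

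If $A$ is such a cumulant and $A'$ is the product of the other factors in its term, then

$$
E|AA'|\le(E|A|)^{1/2}(E|A|A'^2)^{1/2}.
$$

The last expectation is bounded by Lemma 2(d) and Hölder's inequality, since its total degree is at most $2(D+2)\le2\ell$. For small enough $\zeta$, all terms containing a higher cumulant therefore contribute at most $\eta$ in total.

The other terms give the value of (A3) for centered normal variables $\xi_k$ with covariances $s_{kl}(X)$. Normal integration by parts yields

$$
J_l\ge\sum_k\hat w_kE_F\big[s_{kl}(X)^2\,E_\xi\, e_D''(\bar b_k^TX+\xi_k)\big]-\eta .
$$

Since $D\ge4$ is even, $e_D''$ is convex and $e_D''(t)\ge e^{-|t|}$. Keep only the term $k=l$, and apply Jensen's inequality and then Cauchy–Schwarz:

$$
J_l+\eta\ge\hat w_lE_F\big[s_{ll}^2e^{-|\bar b_l^TX|}\big]\ge c\,\hat w_l(E_Fs_{ll})^2 .
$$

Thus $\hat w_lE_Fs_{ll}\le C\sqrt{V+\eta}\le C(V+\eta)/\sqrt\eta$. Finally, $\tilde E\Lambda\le\sum_l\hat w_l(E_Fs_{ll}+R^2\zeta^2)$, and we may take $\zeta^2\le\eta$. ∎

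**Proof of Theorem 3.** Cauchy–Schwarz gives $E_Ge^{u^TX}\le Ce^{\|u\|^2}$. Bernstein's inequality and a union bound over a $1/4$-net of the sphere show that $Cp/\eta^2$ minority observations give $\|\hat M-E_GXX^T\|\le\eta$ with probability $0.99$.

Consider the grid point with $|\hat w_k-w_k|\le\eta$ for all $k$. Let $\omega^*$ encode the true slopes, and put $Z^*=Z(\omega^*)$. Since $|e^t-e_D(t)|\le2^{-D}e^{2|t|}$, the point mass at $\omega^*$ has $V\le C_1\eta$.

Call a state *good* if $\Lambda(\omega^*)\le C_0(C_1+3)\sqrt\eta$. We have $|e^s-e^t|\le|s-t|(e^s+e^t)$, and the norms in $L^q(F)$ satisfy $\|f\|_4\le\|f\|_2^{1/3}\|f\|_8^{2/3}$. The candidate $f$ recorded at a good state therefore satisfies

$$
\|f-r\|_2\le C\eta^{1/12}. \tag{A4}
$$

Choose $\eta$ so that the right side is at most $\varepsilon/\sqrt2$.

*One step.* If $W_0$ is symmetric with $\|W_0\|\le1$ and $g$ is a standard normal scalar, then $gW_0$ has an admissible covariance. Lemma 3 and the minimax theorem thus give

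$$
\max_\Gamma\min_{\tilde E}\Phi=\min_{\tilde E}\max_\Gamma\Phi\ge-C_0\sqrt\eta .
$$

The computed $\Gamma$ has $\Phi\ge-2C_0\sqrt\eta$ at every $\tilde E$, including the point mass at $\omega^*$. If the state is not good, the centered normal variable $\langle W,Z^*-\rho\rangle$ consequently has variance at least $\zeta^2\sqrt\eta=a^2$. It exceeds $a$ with probability at least $0.15$.

Let $W'=20U/a$ be the clipped matrix. The inequality $(|x|-t)_+\le x^2/(4t)$ gives $|W-W'|\preceq aW^2/80$. Hence $E|\langle W-W',Z^*-\rho\rangle|\le a/40$. By Markov's inequality, with probability at least $0.1$,

$$
\langle U,Z^*-\rho\rangle\ge a^2/40=2h. \tag{A5}
$$

*One run.* The potential $\Psi(H)=\log\operatorname{tr}e^H-\langle H,Z^*\rangle$ is nonnegative and starts at $\log(Kp+2)$. The Golden–Thompson inequality and $e^{hU}\preceq I+hU+h^2I$ give

$$
\Psi(H+hU)\le\Psi(H)-h\langle U,Z^*-\rho\rangle+h^2 .
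$$

Each occurrence of (A5) lowers $\Psi$ by at least $h^2$, so (A5) cannot hold at all $T$ steps. Until a good state is reached, it holds with conditional probability at least $0.1$ at every step. A run therefore reaches a good state with probability at least $10^{-T}$, and some run does so with probability at least $1-e^{-5}$.

*Validation.* The candidates have uniformly bounded fourth moments under $F$. A constant truncation level therefore makes $\|f-\bar f\|_2$ as small as required. The score has expectation $\|\bar f-r\|_2^2-\|r\|_2^2$. For a list $\mathcal L$, Hoeffding's inequality shows that $O(\log(2|\mathcal L|))$ validation observations from each class give

$$
\big|\operatorname{score}(f)+\|r\|_2^2-\|f-r\|_2^2\big|\le\varepsilon^2/4\quad\text{for all }f\in\mathcal L \tag{A6}
$$

with probability $0.99$. Together, (A4) and (A6) give $\|\hat r-r\|_2\le\varepsilon$. The failure probabilities sum to less than $0.1$.

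*Running time.* The constant $h$ does not depend on $p$, so $10^T$ is polynomial in $p$. Each optimization is a concave–convex saddle problem, solved to constant additive accuracy. Its two domains have polynomial dimension and diameter, and its subgradients are polynomially bounded. The domains are semidefinite sets that do not depend on the data. They have explicit relative interior points, namely the uniform law on the sphere and a small multiple of the identity. Projected subgradient iteration therefore solves the problem in polynomial time. ∎

### A.3. Identification

**Proof of Theorem 4.** Constants now depend on $K,B,L,\gamma$. Write $r_\theta$ for the model with parameter $\theta$. We first establish two facts, uniformly in $p$, $F$ and $\theta^*$.

(i) For each $\delta>0$ there is $\varepsilon>0$ with the following property. Any model with at most $K_0$ terms, weights at most $e^B$, slope norms at most $R$ and error at most $2\varepsilon$ has exactly $K_0$ terms. Its parameter is within $\delta$ of $\theta^*$ after a permutation.

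(ii) The matrix $\mathcal I=E_F[\nabla_\theta r\,\nabla_\theta r^T/r]$, evaluated at $\theta^*$, satisfies $\mathcal I\succeq2cI$ for some $c>0$.

A violation of either statement involves at most $2K$ vectors in $\mathbb R^p$. Given a sequence of violations with $\varepsilon\to0$ or $c\to0$, project onto a subspace of dimension $\min(p,2K)$ containing those vectors. Along a subsequence, the dimension and the numbers of terms are constant, and the vectors, weights and projected distributions converge. The limit distribution has a density. The relevant expectations converge by the sub-Gaussian bound.

We obtain an identity between sums of exponentials, with constant coefficients in (i) and affine coefficients in (ii). It holds on a set of positive Lebesgue measure, and hence everywhere by analyticity. Exponentials with distinct slopes are linearly independent over the polynomials, which gives a contradiction in both cases.

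Next, run the search of Section 4.2 with each number of terms up to $K$, and pool the lists. Among candidates scoring within $\varepsilon^2$ of the minimum, select one with the fewest terms. By (A4) and (A6), with probability $0.9$ it has at most $K_0$ terms and squared error at most $2\varepsilon^2$. By (i), it has $K_0$ terms and a parameter $\theta_1$ within $\delta$ of $\theta^*$. We condition on such a $\theta_1$.

Let $s(x)=\nabla_\theta\log r_{\theta}(x)$ at $\theta=\theta_1$. Its $k$th block is $(1,x)$ times the fitted probability of pseudo-class $k$ within the minority class. Put $\psi(\theta)=E_F[r_\theta s]$, so that $\psi(\theta^*)=E_Gs$.

These fitted probabilities are Lipschitz functions of the $K_0$ linear predictors. Hölder's inequality therefore gives $\|\nabla\psi(\theta)-\mathcal I\|\le C\delta$ on the ball of radius $\delta$ about $\theta_1$. For a small constant $\delta$, fact (ii) implies that on this ball

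$$
(\theta-\theta^*)^T\{\psi(\theta)-\psi(\theta^*)\}\ge c\|\theta-\theta^*\|^2 .
$$

Let $\bar s$ be the average of $s$ over at least $n/2$ unused minority observations. Then $E\|\bar s-\psi(\theta^*)\|^2\le Cp/n$. Using $n$ unused majority observations, iterate

$$
\theta_{t+1}=\operatorname{Proj}\big[\theta_t+\alpha_t\{\bar s-r_{\theta_t}(x_{0t})s(x_{0t})\}\big],\qquad \alpha_t=\frac{2}{c(t+1)},
$$

where the projection is onto the same ball. The expression in braces has second moment at most $Cp$. For $d_t=E\|\theta_t-\theta^*\|^2$, expanding the square gives

$$
d_{t+1}\le(1-c\alpha_t)d_t+C\alpha_tp/n+C\alpha_t^2p .
$$

Multiply by $t(t+1)$ and sum over $t\le n$ to obtain $d_{n+1}\le Cp/n$. Markov's inequality gives the stated probability. The refinement takes $O(np)$ operations. ∎

### A.4. Undersampling

**Proof of Theorem 5.** Put $d=16m-1$. All densities below are relative to the standard normal law. Call a density *matching* if its moments of order at most $d$ are standard normal.

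*Two matching densities with disjoint supports.* For large $c>1$ there is a matching density $\phi$ on $\mathbb R$ that is bounded, vanishes outside $[-c,c]$ and is at least $1/2$ on $[-1,1]$. To construct it, add to the indicator of $[-c,c]$ a polynomial of degree $d$ restricted to $[-1,1]$. The moment equations have a fixed invertible Gram matrix, and their right side tends to zero as $c\to\infty$.

Choose $k_0$ so that $k_0$ independent standard normals are all at most $c$ with probability $\pi\le1/2$. Put $K=(d+1)k_0$ and $O=\{x\in\mathbb R^K:\max_kx_k\le c\}$. Then $P(x)=\prod_k\phi(x_k)$ is matching and is supported in $O$.

Split the coordinates into $d+1$ blocks of size $k_0$. Let $\chi_j=1$ if all coordinates of block $j$ are at most $c$, and let $\chi_j=-\pi/(1-\pi)$ otherwise. Then $Q=1-\prod_j\chi_j$ takes values in $[0,2]$ and vanishes on $O$. It is matching, because each $\chi_j$ has mean zero and each monomial of degree at most $d$ omits a block.

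*Imposing the model.* Let $A_0=[-1,1]^K$, and let $A_1$ be a ball outside $O$ on which $Q\ge1$. For polynomials $h_0,h_1$ of degree at most $d$, put

$$
r_b(x)=\sum_ke^{b(x_k-c)},\qquad f=\frac{P+Q+h_01_{A_0}+h_11_{A_1}}{1+r_b},\qquad g=r_bf .
$$

Requiring $f$ and $g$ to be matching gives a square linear system for the coefficients of $(h_0,h_1)$. As $b\to\infty$, we have $1/(1+r_b)\to1_O$ almost everywhere. The matrix of the system therefore tends to a block diagonal matrix formed from two invertible Gram matrices, and the right side tends to zero.

For large $b$, the solution is small enough that $f$ and $g$ are nonnegative bounded densities. We can also ensure that $f$ gives mass at least $0.99$ to $O$ and $g$ gives mass at least $0.99$ to its complement. Fix such a $b$.

Let $U$ be a uniformly random $p\times K$ matrix with orthonormal columns. Give $F$ and $G$ the densities $f(U^Tx)$ and $g(U^Tx)$. Their ratio has the form (1), with separated slopes and fixed positive weights. If $f\le C$, where $C\ge1$, then

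$$
E_F\cosh(u^TX)\le1+C(e^{\|u\|^2/2}-1)\le e^{C\|u\|^2/2}.
$$

The low-dimensional marginals of $F$ also have bounded Lebesgue densities. Dividing the observations by $\sqrt C$ thus gives all the assumptions of Theorem 4. This rescaling does not affect the remaining argument.

*Correlation bound.* For $h=f-1$ or $h=g-1$, write $h_U(x)=h(U^Tx)$. Inner products are now in $L^2$ of the standard normal law. Let $U'$ be an independent copy of $U$. The Hermite expansion of $h$ has no terms of degree below $16m$. Its coefficient tensor of degree $j$ enters $\langle h_U,h_{U'}\rangle$ through the matrix $(U^TU')^{\otimes j}$. Hence

$$
\chi:=\max_h|\langle h_U,h_{U'}\rangle|\le C\|U^TU'\|^{16m}.
$$

For even $s$, each entry of $U^TU'$ has $s$th moment at most $(s/p)^{s/2}$. Therefore

$$
E\chi^t\le(Cp^{-4m})^t\quad\text{for integers }1\le t\le\sqrt p . \tag{A7}
$$

*Part (a).* Let $t$ be the largest even integer not exceeding $\sqrt p$. For a fixed query $\varphi$,

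$$
E\langle\varphi,h_U\rangle^t=\langle\varphi^{\otimes t},Eh_U^{\otimes t}\rangle\le(E\chi^t)^{1/2}.
$$

By (A7) and Markov's inequality, for large $p$,

$$
\Pr(|\langle\varphi,h_U\rangle|>p^{-m})\le(Cp^{-m})^t\le e^{-3\sqrt p}.
$$

Run the algorithm with every query answered by its standard normal expectation. The resulting queries and classifier are independent of $U$. By a union bound, with probability at least $1-e^{-\sqrt p}$, all these answers are valid and the classifier's acceptance probabilities under $F$ and $G$ differ by at most $2p^{-m}$. This proves (a).

*Part (b).* Project the averaged likelihood ratio onto the statistics of degree at most $\sqrt p$. The result is

$$
1+\sum_{1\le|A|\le\sqrt p}E_U\prod_{i\in A}h_{i,U}(x_i),
$$

where $A$ ranges over sets of observations and $h_i$ is $f-1$ or $g-1$ according to class. The summands are orthogonal, with squared norms at most $E\chi^{|A|}$. By (A7), their total squared norm is at most

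$$
\sum_{t\ge1}(2p^m\cdot Cp^{-4m})^t\le p^{-2m}
$$

for large $p$. Cauchy–Schwarz proves (b). ∎
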